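# A Short Convergence Proof for Kernel Gradient Descent in Information Theoretic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum error entropy principle leads to a nonconvex pairwise risk. Hu, Wu and Zhou proved convergence rates for gradient descent on this risk in a reproducing kernel Hilbert space, with and without regularization, by two separate arguments. We deduce both theorems from one short argument: the iterates stay close to solutions of ridge equations, and a single covariance inequality controls all such solutions. No covering numbers or U-statistics are used. The capacity assumption turns out to be unnecessary, and both rates improve.

## 1 Introduction

In information theoretic learning, the quality of a predictor is measured by entropies and divergences [12]. For the regression model
$$Y=f^*(X)+\epsilon,\qquad \mathbf E(\epsilon|X)=0,$$
the minimum error entropy (MEE) principle selects a function $f$ that makes an estimate of Rényi's quadratic entropy of $Y-f(X)$ small. The resulting empirical risk is nonconvex and couples every pair of observations.

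Regularized kernel MEE was analyzed in [7], and gradient descent for linear MEE in [8]. Hu, Wu and Zhou [10] then proved two main theorems on gradient descent for kernel MEE. For the regularized algorithm they use contraction in the kernel norm and four vector concentration estimates. For the unregularized algorithm they use a four-term error decomposition, a last-iterate optimization bound, and ratio inequalities for U-statistics over a covering.

Our aim is a simpler proof of both theorems. It has three steps.

1. Least squares gradient descent, with or without regularization, exactly solves a ridge equation with an operator-valued penalty.
2. One comparison between the empirical and true covariances of $(Y,K_X)$ bounds the error of every such solution. Because $Y$ is included as a coordinate, this comparison handles the noise, the approximation residual and the random design together.
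3. An energy inequality keeps the MEE iterates close to the least squares iterates.

The only result we quote is the Golden–Thompson inequality [4, 15]: for real symmetric matrices $U,V$ of the same size,
$$\operatorname{tr}e^{V+U}\le\operatorname{tr}(e^Ve^U).$$

Section 2 states the results and compares them with earlier work. Section 3 proves an error bound common to both algorithms, and Section 4 derives the two theorems from it.

## 2 Algorithms and main results

We begin with the setting and the error bounds, and then discuss their relation to the literature.

### 2.1 The algorithms and their convergence

Let $X$ take values in a compact set $\mathcal X\subset\mathbb R^n$, let $|Y|\le1$, and put $f^*(x)=\mathbf E[Y|X=x]$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ consists of $m\ge2$ independent copies of $(X,Y)$. Let $K$ be a Mercer kernel with $K(x,x)\le1$, and write $K_x=K(x,\cdot)$. Its reproducing kernel Hilbert space $\mathcal H_K$ is separable, and $\|f\|_\infty\le\|f\|_K$. Inside variances and covariances we abbreviate $f(X)$ to $f$.

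The windowing function $G$ is differentiable on $[0,\infty)$, with $G'<0$, $G'_+(0)=-1$ and $C_G=\sup|G'|<\infty$. In particular $C_G\ge1$. For some $p,c_p>0$ it satisfies
$$|G'(u)+1|\le c_pu^p,\qquad u\ge0.\tag{1}$$
Given a scale $h>0$, the empirical risk is
$$\mathcal R_{\mathbf z}(f)=-\frac{h^2}{m^2}\sum_{i,j=1}^mG\Big(\frac{\xi_f(i,j)^2}{2h^2}\Big),\qquad \xi_f(i,j)=(y_i-f(x_i))-(y_j-f(x_j)).$$
Both algorithms have the form
$$f_1=0,\qquad f_{t+1}=f_t-\eta_t\big(\nabla\mathcal R_{\mathbf z}(f_t)+\lambda f_t\big).\tag{2}$$
The regularized algorithm has $\lambda>0$ and the unregularized one has $\lambda=0$.

The pairwise squared risk $\mathcal E(f)=2\mathbf{var}[Y-f]$ satisfies $\mathcal E(f)-\mathcal E(f^*)=2\mathbf{var}[f-f^*]$. For $\mu>0$, let $f_\mu$ minimize $\mathcal E(f)+\mu\|f\|_K^2$ over $\mathcal H_K$. The approximation error is
$$\mathcal D(\mu)=2\mathbf{var}[f_\mu-f^*]+\mu\|f_\mu\|_K^2 .$$
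Comparison with $f=0$ gives $\mathcal D(\mu)\le2$. As in [10], we assume that for some $\mathcal D_0\ge1$ and $0<\beta\le1$,
$$\mathcal D(\mu)\le\mathcal D_0\mu^\beta,\qquad\mu>0.\tag{3}$$
Throughout, $0<\delta<1$. Rates written with $O(\cdot)$ hold with confidence $1-\delta$ for fixed $\delta$.

**Theorem 1.** *Assume (3). Let $0<\lambda\le1$ and $\eta_t=\eta t^{-\theta}$, with $0\le\theta<1$ and $0<\eta\le\frac1{\lambda+2}$. Suppose $h\ge\frac{12(6c_p)^{1/2p}}{\sqrt2\,\lambda^{1+1/2p}}$. Then, with confidence at least $1-\delta$,*
$$\mathbf{var}[f_{T+1}-f^*]\le C\left(\exp\Big(\frac{-2\eta\lambda T^{1-\theta}}{1-\theta}\Big)\lambda^{\beta-1}+\frac{\log\frac8\delta}{m\lambda^{3-\beta}}+\lambda^\beta\right),\tag{4}$$
*where $C$ depends only on $\theta$ and $\mathcal D_0$. If moreover $\lambda\asymp m^{-1/3}$ and $T\ge\big(\frac{m^{1/3}\log m}{6\eta}\big)^{\frac1{1-\theta}}$, the error is $O(m^{-\beta/3})$.*

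**Theorem 2.** *Assume (3) and fix any $q>0$. Let $\lambda=0$ and $\eta_t=\eta t^{-\theta}$, with $0\le\theta<1$ and $0<\eta\le\frac1{2C_G}$. Then, with confidence at least $1-\delta$,*
$$\mathcal E(f_T)-\mathcal E(f^*)\le\tilde C\max\left\{\frac1{T^{\beta(1-\theta)}},\frac{T^{1-\theta}}{(m-1)^{\frac1{1+q}}},\frac{T^{(p+2)(1-\theta)}}{h^{2p}}\right\}\log\frac4\delta,\tag{5}$$
*where $\tilde C$ does not depend on $m,T,h,\delta$. If*
$$T\asymp(m-1)^{\frac1{(1+q)(1+\beta)(1-\theta)}},\qquad h\ge(m-1)^{\frac{2p+1+\beta}{4p(1+q)(1+\beta)}},$$
*the error is $O\big((m-1)^{-\frac\beta{(1+\beta)(1+q)}}\big)$.*

Both theorems follow from one bound. Put $S_k=\sum_{t=1}^k\eta_t$ and
$$\mu=\max\Big\{\lambda,\frac1{S_T}\Big\},\quad R=1+\sqrt{\frac2\mu},\quad\kappa=c_p\Big(\frac{8R^2}{h^2}\Big)^p,\quad\tau=\frac1m\log\frac{8m}\delta .\tag{6}$$
The number $\mu$ is the effective amount of regularization, whether it comes from the penalty or from stopping early.

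**Theorem 3.** *Let $\lambda\ge0$ and $0<\eta_t\le\frac1{\lambda+2}$ for all $t$. If $\kappa\le\frac12$, then with confidence at least $1-\delta$,*
$$\mathbf{var}[f_{T+1}-f^*]\le C_0\big(\mathcal D(\mu)+R^2\tau+R^2\kappa^2\big),$$
*where $C_0$ is an absolute constant.*

Suppose that (3) holds, $\mu\to0$, and $h^{-4p}=O(\mu^{2p+1+\beta})$. Then $R^2\asymp1/\mu$ and $\kappa^2=O(\mu^{1+\beta})$, so
$$\mathbf{var}[f_{T+1}-f^*]=O\Big(\mu^\beta+\frac{\log m}{m\mu}\Big).\tag{7}$$
With $\mu\asymp(\log m/m)^{1/(1+\beta)}$, both algorithms attain the rate $O\big((\log m/m)^{\beta/(1+\beta)}\big)$.

### 2.2 Comparisons with earlier work and discussion

Theorems 1 and 2 contain the two error bounds of [10] over their whole parameter ranges. The bound in [10, Theorem 1] is (4) with an additional term $\lambda^{-4p-4}h^{-4p}$. Since that term is absent here, our rate needs no second condition on $h$. The bound in [10, Theorem 3] is (5). It is proved there for $\theta\ge\frac12$, for smaller $\eta$, and under a covering number assumption with exponent $q$.

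Two parameter choices printed in the rate statements of [10] need correction.

- The threshold for $T$ in its Theorem 1 has $m^{1/3}$ in the denominator instead of the numerator.
- The threshold for $h$ in its Theorem 3 has exponent $\frac{p+2+\beta}{2(1+q)(1+\beta)}$, whereas balancing (5) gives this number divided by $p$. Our threshold is below the corrected one for every $p$. It is below the printed one for $p\ge\frac12$, which includes the Gaussian window.

Remark 8 shows that neither printed choice is valid in general.

The rate obtained from (7) is faster than both rates of [10]. Up to a logarithm, it equals the capacity independent least squares rate [3], a gap raised in [10, Section 2.2]. We do not pursue capacity dependent minimax rates. These are known for MEE under other regularity and capacity hypotheses [5, 9]. Recent analyses of gradient descent cover robust pointwise losses with $f^*\in\mathcal H_K$ [11] and convex pointwise losses [13]. We know of no earlier proof of the two theorems other than that of [10], which uses twenty lemmas and propositions. The proof below uses four.

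Several ingredients come from elsewhere. Treating MEE as a perturbation of least squares through (1) follows [8, 10], and Lemma 7 extends the computation in [10, Lemma 21]. The spectral description of gradient descent is classical [3, 18]. Its interpretation as generalized ridge regression appears in [2, 14], and a related comparison with ordinary ridge regression is used in [17]. The operator inequality inside Lemma 4 is essentially a case of Hsu, Kakade and Zhang [6, Theorem 2]. We prove it by combining their function $e^x-1-x$ with the method of Ahlswede and Winter [1]. Appending the response to the features is familiar from sketching for least squares [16]. Our contribution is the reduction of both MEE theorems to this one covariance estimate.

## 3 A common error bound for both algorithms

This section proves Theorem 3. Let $\mathbf E_{\mathbf z}$, $\mathbf{var}_{\mathbf z}$ and $\mathbf{cov}_{\mathbf z}$ refer to the empirical distribution. For an $m\times m$ array $r$, write $\operatorname{av}[r]=m^{-2}\sum_{i,j}r_{ij}$. Arrays are multiplied entrywise and carry the inner product $\operatorname{av}[rr']$.

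For a function $F$ of $(x,y)$, let $\Delta F$ be the array with entries $F(x_i,y_i)-F(x_j,y_j)$. Then
$$\xi_f=\Delta Y-\Delta f,\qquad \operatorname{av}[\Delta F\,\Delta F']=2\mathbf{cov}_{\mathbf z}[F,F'].$$
Hence $\operatorname{av}[(\Delta Y)^2]\le2$, and the restriction of $\Delta$ to $\mathcal H_K$ has norm at most $\sqrt2$. Its adjoint is $\Delta^*r=m^{-2}\sum_{i,j}r_{ij}(K_{x_i}-K_{x_j})$. Set
$$A=\Delta^*\Delta,\qquad b=\Delta^*(\Delta Y),$$
so that $0\le A\le2I$ on $\mathcal H_K$. The iteration (2) becomes
$$f_{t+1}=(1-\eta_t\lambda)f_t+\eta_t\Delta^*(w_t\xi_{f_t}),\qquad w_t=-G'\big(\xi_{f_t}^2/2h^2\big).\tag{8}$$

Probability enters the proof only through the following lemma.

**Lemma 4.** *Fix $0<\gamma\le1$. With confidence at least $1-\delta$, for all $a\in\mathbb R$ and $f\in\mathcal H_K$, the function $F=aY+f$ satisfies*
$$\big|\mathbf{var}_{\mathbf z}[F]-\mathbf{var}[F]\big|\le\gamma\,\mathbf{var}[F]+\frac{9\tau}\gamma\big(a^2+\|f\|_K^2\big).$$

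*Proof.* The vector $\varphi=(Y,K_X,1)/\sqrt3$ in $\mathbb R\oplus\mathcal H_K\oplus\mathbb R$ has norm at most $1$. Let $\Sigma=\mathbf E[\varphi\otimes\varphi]$ and $\hat\Sigma=\mathbf E_{\mathbf z}[\varphi\otimes\varphi]$. We claim that, with confidence at least $1-\delta$, for both signs,
$$\pm(\hat\Sigma-\Sigma)\le\gamma\Sigma+\frac\tau\gamma I.\tag{9}$$

Suppose first that the space is finite dimensional. Fix a sign and put
$$U_i=\pm\gamma(\varphi_i\otimes\varphi_i-\Sigma)-\gamma^2\Sigma,\qquad V_k=U_1+\dots+U_k,$$
where $\varphi_i$ is the $i$th observation of $\varphi$. Then
$$U_i\le I,\qquad\mathbf EU_i=-\gamma^2\Sigma,\qquad\mathbf EU_i^2\le\gamma^2(\Sigma-\Sigma^2)+\gamma^4\Sigma^2\le\gamma^2\Sigma.$$
Since $e^x\le1+x+x^2$ for $x\le1$, we get $\mathbf Ee^{U_i}\le I$. The Golden–Thompson inequality and independence give
$$\mathbf E\operatorname{tr}e^{V_m}\le\mathbf E\operatorname{tr}e^{V_{m-1}}\le\dots\le\operatorname{tr}I .$$
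Therefore $\psi(x)=e^x-1-x$ satisfies $\mathbf E\operatorname{tr}\psi(V_m)\le m\gamma^2\operatorname{tr}\Sigma\le m$.

The function $\psi$ is nonnegative, and $\psi(x)\ge e^x/2$ for $x\ge2$. So if $V_m$ has an eigenvalue above $m\tau=\log(8m/\delta)$, then $\operatorname{tr}\psi(V_m)\ge4m/\delta$. By Markov's inequality this has probability at most $\delta/4$. Taking both signs proves (9).

In infinite dimension, project $\varphi$ onto the span of the first $d$ vectors of an orthonormal basis. The events that (9) holds as a quadratic form inequality on this span decrease with $d$, and each has probability at least $1-\delta$. On their intersection, (9) holds by density.

Now evaluate (9) at the vector $\sqrt3(a,f,-c)$, where $|c|\le|a|+\|f\|_K$. This gives
$$\big|\mathbf E_{\mathbf z}(F-c)^2-\mathbf E(F-c)^2\big|\le\gamma\,\mathbf E(F-c)^2+\frac{9\tau}\gamma\big(a^2+\|f\|_K^2\big).$$
A variance is the smallest mean squared deviation from a constant. Hence $c=\mathbf EF$ gives the required upper bound on $\mathbf{var}_{\mathbf z}[F]$, and $c=\mathbf E_{\mathbf z}F$ gives the lower bound. □

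Call $g\in\mathcal H_K$ a *$\mu$-ridge solution* if there is a self-adjoint operator $M$, possibly depending on the sample, such that
$$(A+M)g=b,\qquad0\le M\le2\mu I,\qquad A+M\ge\mu I.\tag{10}$$
For such a $g$, the number $\langle b,g\rangle_K=\langle(A+M)g,g\rangle_K$ dominates both $\langle Ag,g\rangle_K$ and $\mu\|g\|_K^2$. Expanding the square then gives $0\le\operatorname{av}[\xi_g^2]\le2-\langle b,g\rangle_K$. Consequently
$$\operatorname{av}[\xi_g^2]\le2,\qquad\mathbf{var}_{\mathbf z}[g]\le1,\qquad\mu\|g\|_K^2\le2.\tag{11}$$

**Proposition 5.** *Fix $\mu>0$ and let $R=1+\sqrt{2/\mu}$. With confidence at least $1-\delta$, every $\mu$-ridge solution $g$ satisfies*
$$\mathbf{var}[g-f^*]\le33\,\mathcal D(\mu)+576R^2\tau .$$

*Proof.* Put $\gamma=\sqrt{18\tau/\mu}$, and suppose first that $\gamma\le\frac12$. On pairs $(a,f)$, written as $F=aY+f$, define a Hilbert norm and a symmetric bilinear form by
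$$|F|^2=2\mathbf{var}[F]+\mu(a^2+\|f\|_K^2),\qquad\Gamma=2\mathbf{cov}_{\mathbf z}-2\mathbf{cov}.$$
On the event of Lemma 4, $|\Gamma(F,F)|\le\gamma|F|^2$ for all $F$. By polarization, $|\Gamma(F,F')|\le\gamma|F||F'|$.

Let $u=g-f_\mu$. The minimizing property of $f_\mu$ gives
$$2\mathbf{cov}[Y-f_\mu,u]=\mu\langle f_\mu,u\rangle_K,\qquad|Y-f_\mu|^2\le\mathcal E(0)+\mu\le\mu R^2 .$$
Using $\gamma\le\frac12$ and then (10), we obtain
$$\begin{aligned}\tfrac14|u|^2&\le\tfrac12\langle(A+\mu I)u,u\rangle_K\le\langle(A+M)u,u\rangle_K\\&=2\mathbf{cov}_{\mathbf z}[Y-f_\mu,u]-\langle Mf_\mu,u\rangle_K\\&=\Gamma(Y-f_\mu,u)+\langle(\mu I-M)f_\mu,u\rangle_K\\&\le\big(\gamma\sqrt\mu\,R+\sqrt{\mathcal D(\mu)}\big)|u|.\end{aligned}$$
The last step uses $\|\mu I-M\|\le\mu$ and $\mu\|f_\mu\|_K^2\le\mathcal D(\mu)$. Thus $|u|^2\le576R^2\tau+32\mathcal D(\mu)$. The result follows from $\mathbf{var}[g-f^*]\le|u|^2+\mathcal D(\mu)$.

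If $\gamma>\frac12$, then $36R^2\tau>1$. Lemma 4 with parameter $\frac12$, together with (11), gives $\mathbf{var}[g]\le2+36R^2\tau$. Hence $\mathbf{var}[g-f^*]\le6+72R^2\tau\le288R^2\tau$. □

Replacing the weights in (8) by $1$ gives the least squares iterates
$$g_1=0,\qquad g_{t+1}=(1-\eta_t\lambda)g_t+\eta_t\Delta^*\xi_{g_t}.$$

**Lemma 6.** *If $0<\eta_t\le\frac1{\lambda+2}$ for all $t$, then for $k\ge1$ the iterate $g_{k+1}$ is a $\mu_k$-ridge solution, where $\mu_k=\max\{\lambda,1/S_k\}$.*

*Proof.* Let $B=A+\lambda I$, so that $g_{t+1}=(I-\eta_tB)g_t+\eta_tb$. Then $g_{k+1}=Qb$, where
$$Q=\sum_{t=1}^k\eta_tP_t,\qquad P_t=\prod_{j=t+1}^k(I-\eta_jB).$$
These operators commute, and $0\le P_0\le\dots\le P_k=I$. Hence $S_kP_0\le Q\le S_kI$, and $Q\ge\eta_kI$ is invertible. Summing $\eta_tBP_t=P_t-P_{t-1}$ gives $BQ=I-P_0$, that is,
$$Q^{-1}=A+M,\qquad M=\lambda I+P_0Q^{-1}.$$
We have $\lambda I\le M\le(\lambda+1/S_k)I$ and $Q^{-1}\ge I/S_k$. These imply (10) with $\mu_k$ in place of $\mu$. □

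It remains to compare the two iterations. We use the following energy inequality.

**Lemma 7.** *Let $u\in\mathcal H_K$, and let $r,w$ be arrays with $0\le w_{ij}\le W$. If $\eta>0$ and $s\ge2W\eta$, then*
$$\big\|su+\eta\Delta^*\big(w(r-\Delta u)\big)\big\|_K^2\le s^2\|u\|_K^2+s\eta\operatorname{av}\big[w\big(r^2-(\Delta u)^2\big)\big].$$

*Proof.* Let $v=r-\Delta u$. Since $\|\Delta^*\|^2\le2$, we have $\eta^2\|\Delta^*(wv)\|_K^2\le s\eta\operatorname{av}[wv^2]$. Expand the square on the left of the claim and use $2v\Delta u+v^2=r^2-(\Delta u)^2$. □

*Proof of Theorem 3.* We have $\mu_k\ge\mu$ for $k\le T$, and $g_1=0$. So Lemma 6 and (11) give $1+\|g_t\|_K\le R$ and $\operatorname{av}[\xi_{g_t}^2]\le2$ for $t\le T+1$. We show by induction that $u_t=f_t-g_t$ satisfies
$$\|u_t\|_K^2\le4\kappa^2\min\{S_{t-1},1/\lambda\},\qquad1\le t\le T+1,\tag{12}$$
where $S_0=0$ and $1/0=\infty$.

This is clear for $t=1$. If it holds for some $t\le T$, then $\|u_t\|_K\le\mu^{-1/2}\le R$. The entries of $\xi_{f_t}$ are therefore at most $4R$ in absolute value, and $|w_t-1|\le\kappa$ by (1). Subtracting the two recursions gives
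$$u_{t+1}=(1-\eta_t\lambda)u_t+\eta_t\Delta^*(r-\Delta u_t),\qquad r=(w_t-1)(\xi_{g_t}-\Delta u_t).$$
Since $2\kappa^2\le1$, we have $r^2\le2\kappa^2\xi_{g_t}^2+(\Delta u_t)^2$. Lemma 7 with unit weights and $s=1-\eta_t\lambda\in[2\eta_t,1]$ yields
$$\|u_{t+1}\|_K^2\le(1-\eta_t\lambda)\|u_t\|_K^2+4\kappa^2\eta_t .$$
The right side is at most $4\kappa^2S_t$ and at most $4\kappa^2/\lambda$. This proves (12).

In particular $\|u_{T+1}\|_K^2\le4\kappa^2/\mu\le2R^2\kappa^2$. Therefore
$$\mathbf{var}[f_{T+1}-f^*]\le2\mathbf{var}[g_{T+1}-f^*]+4R^2\kappa^2 .$$
Proposition 5, applied to the $\mu$-ridge solution $g_{T+1}$, completes the proof. □

## 4 Convergence with and without regularization

We now substitute the parameters of the two algorithms into Theorem 3. For $\eta_t=\eta t^{-\theta}$,
$$\eta k^{1-\theta}\le S_k\le\frac{\eta k^{1-\theta}}{1-\theta}.\tag{13}$$

*Proof of Theorem 1.* Since $\lambda\le\min\{\mu,1\}$, we have $R^2\le9/\lambda$. The hypothesis on $h$ reads $h^{2p}\ge6c_p72^p\lambda^{-2p-1}$, so $\kappa\le\lambda^{p+1}/6$. Thus Theorem 3 applies, and $R^2\kappa^2\le\lambda\le\lambda^\beta$.

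By $\log m\le3m^{1/3}$ and the arithmetic–geometric mean inequality,
$$\frac{\log m}{m\lambda}\le\frac3{m^{2/3}\lambda}\le\lambda+\frac2{m\lambda^2}.$$
Hence $R^2\tau\le9\lambda^\beta+27\log(8/\delta)/(m\lambda^{3-\beta})$.

If $\lambda S_T\ge1$, then $\mu=\lambda$ and $\mathcal D(\mu)\le\mathcal D_0\lambda^\beta$. Otherwise, by (13), the first term in the parentheses in (4) is at least $e^{-2/(1-\theta)}$, while $\mathcal D(\mu)\le2$. This proves (4).

For the stated choices of $\lambda$ and $T$, we have $\lambda S_T\ge1$ for large $m$, so the first term is not needed. The other two are $O(m^{-\beta/3})$. □

*Proof of Theorem 2.* For $T=1$ the left side of (5) is at most $2$, so let $T\ge2$. Use (6) with $T-1$ in place of $T$. By (13), with constants independent of $m,T,h,\delta$,
$$\mu^{-1}=S_{T-1}\asymp R^2\asymp T^{1-\theta},\qquad\kappa\asymp T^{p(1-\theta)}h^{-2p}.$$

Apply Lemma 7 to (8) with $s=1$, $u=f_t$, $w=w_t$ and $r=\Delta Y$. It gives $\|f_{t+1}\|_K^2\le\|f_t\|_K^2+2C_G\eta_t$. So, for every $h$,
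$$\mathbf{var}[f_T-f^*]\le(1+\|f_T\|_K)^2\le C_GR^2 .$$
Use this bound when $\kappa>\frac12$, and Theorem 3 when $\kappa\le\frac12$. In either case, with confidence at least $1-\delta$,
$$\mathbf{var}[f_T-f^*]\le(C_0+2C_G)\big(\mathcal D_0\mu^\beta+R^2\tau+R^2\kappa\big).$$
Moreover $\tau\le C_q(m-1)^{-1/(1+q)}\log(4/\delta)$, where $C_q$ depends only on $q$. This proves (5).

For the stated choices of $T$ and $h$, we have $\mu\asymp m^{-\frac1{(1+q)(1+\beta)}}$ and $h^{-4p}=O(\mu^{2p+1+\beta})$. The rate follows from (7). □

**Remark 8.** The two corrections in Section 2.2 are necessary. This remark is not used in the proofs above.

The printed threshold for $T$ tends to zero and so permits $T=1$. But $\|f_2\|_K\le2C_G\eta$, so for small $\eta$ one step cannot approximate a given $f^*$ of positive variance.

For the printed threshold for $h$, let $X$ be uniform on $\{0,1\}$ and $K(x,x')=xx'$. Let $Y=0$ when $X=0$. When $X=1$, let $Y$ equal $1$ with probability $\frac13$ and $-\frac12$ otherwise. Take $G(u)=\int_u^\infty e^{-s^p}ds$ with $p=\frac1{10}$. Then $f^*=0$, and the assumptions of [10, Theorem 3] hold with $\beta=q=1$. The printed choice is $h=(m-1)^{31/80}$, and the asserted rate is $m^{-1/4}$.

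Put $\varepsilon=(2h^2)^{-p}$, so that $\varepsilon\to0$ and $\varepsilon^2\ge(2m)^{-1/5}$. The estimates that follow hold in probability. Writing $f_t(x)=a_tx$, we have
$$a_{t+1}=(1-\eta_tA)a_t+\eta_tv_t,\qquad v_t=b+\operatorname{av}\big[(e^{-\varepsilon|\xi_{f_t}|^{2p}}-1)\,\xi_{f_t}\Delta X\big],$$
where $A\to\frac12$ and $b=O(m^{-1/2})=o(\varepsilon)$. As long as $|a_t|\le1$, we have $v_t=O(\varepsilon)$. Since $a_{t+1}$ is a convex combination of $a_t$ and $v_t/A$, induction gives $\sup_t|a_t|=O(\varepsilon)$. Hence, uniformly in $t$,
$$\frac{v_t}\varepsilon\to-\frac12\mathbf E\big[|Y|^{2p}Y\,\big|\,X=1\big]=-\frac{1-4^{-p}}6 .$$
As $S_{T-1}\to\infty$, it follows that $a_T/\varepsilon\to-(1-4^{-p})/3$. The error $a_T^2/4$ therefore has order $\varepsilon^2$, which is not $O(m^{-1/4})$.
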